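\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The error bound for Subsampling MCMC]{A Short Proof and a Correction of the Error Bound for Subsampling MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the $O(n^{-1}m^{-2})$ bound of Quiroz, Kohn, Villani and Tran on the posterior error in Subsampling MCMC, where $n$ is the sample size and $m$ the subsample size. One exponential change of measure controls the bias of the likelihood estimator for all $m$ and $n$. We also show that the theorem is false under its original assumptions alone: in logistic regression the perturbed posterior can be improper, or asymptotically singular to the true posterior. We therefore prove the bound under tail conditions that are both necessary and sufficient. These conditions hold automatically if the sampler rejects proposals far from the mode, or evaluates them on the full data.
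\end{abstract}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo (MCMC) normally passes through the whole data set at every iteration. Estimating the likelihood from a small subsample removes this cost, but usually changes the distribution being sampled. The usefulness of such a method depends on how large that change is.

\subsection*{Subsampling MCMC}
\citet{QKVT}, henceforth QKVT, estimate the log-likelihood of $n$ observations from $m$ of them, using the Taylor control variates of \citet{BDH}. They exponentiate the estimate with a variance correction, following \citet{CD}, and use the result in a pseudo-marginal sampler \citep{AR}. The sampler targets a perturbation $\overline\pi$ of the posterior $\pi$. Theorem~1 of QKVT asserts that, under regularity conditions from \citet{Chen},
\begin{equation}\label{eq:tv}
\int_\Theta|\overline\pi(\theta)-\pi(\theta)|\,d\theta=O\Big(\frac1{nm^2}\Big),
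\end{equation}
and that, whenever $\limsup_n\E_\pi[h^2]<\infty$,
\begin{equation}\label{eq:h}
\big|\E_{\overline\pi}[h]-\E_\pi[h]\big|=O\Big(\frac1{nm^2}\Big).
\end{equation}
Their proof splits the log of the estimator into three dependent terms, bounds the moment generating function of each by a Bernstein-type lemma, and recombines the bounds by H\"older's inequality. It then integrates over $\theta$ with the help of a lemma of Chen.

\subsection*{Our contribution}
We replace the three moment generating function estimates and their recombination by one identity. The exponential of the estimated log-likelihood is a product over the sampled units. If we absorb it into the sampling distribution, the units remain independent, and the mean of the correction term is given by the textbook formula for a sample variance. This yields an explicit two-sided bound on the bias for every $m$, $n$ and $\theta$. One posterior moment bound then serves for both \eqref{eq:tv} and \eqref{eq:h}. The proofs are elementary and quote no result from QKVT or Chen.

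The theorem cannot be proved exactly as printed, because it is false. Section~\ref{sec:logistic} gives a logistic regression that satisfies all its assumptions and violates both conclusions. The gap in the original proof is the step at which an order bound for each fixed $\theta$ is given a constant that does not depend on $\theta$.

We prove \eqref{eq:tv} and \eqref{eq:h} with the same estimator, rate and class of functions, and with no restriction on $m$, under added conditions on the tails. We also show that \eqref{eq:tv} and \eqref{eq:h} imply those conditions. The proof thus covers every case in which the conclusion of the original theorem is true. Under the original assumptions alone, both bounds hold after a simple change to the estimator away from the mode.

\subsection*{Related work}
The change of measure is the classical exponential tilting of \citet{Esscher} and \citet{Cramer}. Our posterior moment bound is a variant of the Laplace-type argument in \citet{Chen} and QKVT. The closest later analysis is by \citet{LLN}, who obtain a second order error bound for a different, Bessel-corrected estimator. They also express the multiplicative bias through a cumulant generating function, which they expand under an analyticity assumption with a Cauchy bound on the remainder. We need only its first three real derivatives.

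Control of the tails appears in other forms elsewhere. \citet{LST} impose exponential integrability conditions when perturbing posteriors by random log-likelihoods. \citet{ZT} study first order control variates on a compact parameter space and truncate the estimated remainder. We are not aware of another proof of \eqref{eq:tv} and \eqref{eq:h}, or of an earlier counterexample.

\subsection*{Article outline}
Section~\ref{sec:estimator} defines the estimator and bounds its bias. Section~\ref{sec:posterior} states the main theorem, and Section~\ref{sec:logistic} gives the counterexamples. The supplement contains the proof of the theorem (Section~\ref{sec:proofs}) and verifies the examples (Section~\ref{sec:check}).

\section{The Likelihood Estimator and its Bias}\label{sec:estimator}

\subsection{The bias-corrected estimator}
Let $\Theta\subseteq\mathbb R^p$ be convex and regard the data as fixed. The likelihood is $L_{(n)}(\theta)=\exp\sum_{i=1}^n\ell_i(\theta)$, the prior density is $p_\Theta$, and the posterior $\pi=\pi_{(n)}\propto L_{(n)}p_\Theta$ has a mode $\theta_n^\star$. The parameter expanded control variate $q_i$ is the second order Taylor polynomial of $\ell_i$ at $\theta_n^\star$. Suppressing $\theta$, put
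\[
d_i:=\ell_i-q_i,\qquad \mu:=\frac1n\sum_{i=1}^nd_i,\qquad q_{(n)}:=\sum_{i=1}^nq_i .
\]
Draw $u_1,\dots,u_m$ independently and uniformly from $\{1,\dots,n\}$. The estimator of QKVT is
\[
\widehat L:=\exp\Big(q_{(n)}+n\widehat\mu-\frac{n^2}{2m}\widehat\sigma^2\Big),\qquad
\widehat\mu:=\frac1m\sum_{j=1}^md_{u_j},\qquad
\widehat\sigma^2:=\frac1m\sum_{j=1}^m(d_{u_j}-\widehat\mu)^2 .
\]
We write $\E$ for expectation over the subsample and $\E_\pi$ for posterior expectation. The perturbed likelihood is $L_{(m,n)}:=\E[\widehat L]$, and the perturbed posterior $\overline\pi=\overline\pi_{(m,n)}$ is proportional to $L_{(m,n)}p_\Theta$. Thus
\begin{equation}\label{eq:R}
\overline\pi=\frac{R\,\pi}{Z},\qquad\text{where}\quad R:=\frac{L_{(m,n)}}{L_{(n)}},\quad Z:=\E_\pi[R],
\end{equation}
and $\overline\pi$ exists exactly when $Z<\infty$.

\subsection{A finite sample bound on the bias}
Define
\[
t(\theta):=2n\max_i|d_i(\theta)|,\qquad g(\theta):=n\Big(\max_id_i(\theta)-\mu(\theta)\Big),
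\]
so that $0\le g\le t$. Here $g$ is the largest amount by which a subsample can overestimate the log-likelihood. The next lemma is the main step, and needs no regularity conditions. It is proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:bias}
For all $m,n\ge1$ and $\theta\in\Theta$,
\begin{enumerate}
\item $n^{-m}e^{g}\le R\le e^{g}$;
\item $|\log R|\le(t^2+t^4)/m^2$;
\item $|R-1|\le e^{g}(t^2+t^4)/m^2$.
\end{enumerate}
\end{lemma}

By part (i), $\overline\pi$ exists if and only if $\E_\pi[e^g]<\infty$. An improper perturbed posterior therefore cannot be repaired by increasing $m$.

\section{The Error in the Perturbed Posterior}\label{sec:posterior}

\subsection{Assumptions and posterior moments}
The following are Assumptions~1 and~2 of QKVT. Their Taylor bound on the $d_i$ implicitly uses both the convexity of $\Theta$ and the uniformity in $i$ below.

\begin{ass}\label{ass:third}
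Every $\ell_i$ is three times differentiable, and the third order partial derivatives are bounded uniformly in $i$ and $\theta\in\Theta$.
\end{ass}

Write $\Delta_n(\theta)$ for the Hessian of $\log\pi$, and let $H(a,\delta):=\{\theta\in\Theta:\|\theta-a\|\le\delta\}$. Matrix inequalities refer to quadratic forms.

\begin{ass}\label{ass:chen}
The posteriors have the following properties.
\begin{itemize}
\item[(A1)] The gradient of $\log\pi$ vanishes at $\theta_n^\star$.
\item[(A2)] The matrix $-\Delta_n(\theta_n^\star)$ is positive definite, with inverse $\Sigma_n$.
\item[(A3)] $\|\Sigma_n\|_2=O(n^{-1})$.
\item[(A4)] Each $\epsilon>0$ has a $\delta_\epsilon>0$ such that, for large $n$, the Hessian exists on $H(\theta_n^\star,\delta_\epsilon)$ and obeys
\[
-A(\epsilon)\le\Delta_n(\theta)\Delta_n(\theta_n^\star)^{-1}-I\le A(\epsilon)
\]
there. Here $A(\epsilon)$ is positive semidefinite and tends to zero with $\epsilon$.
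\item[(A5)] Each $\delta>0$ has constants $c,\kappa>0$ such that, for large $n$ and $\theta\notin H(\theta_n^\star,\delta)$,
\[
\pi(\theta)/\pi(\theta_n^\star)<\exp(-c\|z\|^{2\kappa}),\qquad\text{where } z:=\Sigma_n^{-1/2}(\theta-\theta_n^\star).
\]
\end{itemize}
\end{ass}

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{ass:third} and~\ref{ass:chen} there are constants $M,\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$ and let $B:=H(\theta_n^\star,\delta)$. Then, for large $n$ and each fixed $k\ge0$,
\begin{enumerate}
\item $t\le Mn^{-1/2}\|z\|^3$ on $\Theta$;
\item $\E_\pi[(1+\|z\|)^k\exp(2g\one_B)]=O(1)$;
\item $\pi(B^c)=O(n^{-k})$.
\end{enumerate}
\end{lemma}

\subsection{Perturbation analysis}
From now on $B$ is as in Lemma~\ref{lem:moments}. Order bounds refer to $n\to\infty$ along an arbitrary sequence $m=m(n)\ge1$, which may be bounded. A bound on an integral includes the assertion that the integral exists.

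\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:third} and~\ref{ass:chen} hold. Then, uniformly in $m\ge1$,
\begin{equation}\label{eq:local}
\big(\E_\pi[(R-1)^2\one_B]\big)^{1/2}=O\Big(\frac1{nm^2}\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item The perturbed posterior exists for large $n$ and satisfies \eqref{eq:tv} if and only if
\begin{equation}\label{eq:T1}
\E_\pi[|R-1|\one_{B^c}]=O\Big(\frac1{nm^2}\Big).
\end{equation}
\item Let \eqref{eq:T1} hold and let $\limsup_n\E_\pi[h^2]<\infty$. Then \eqref{eq:h} holds if and only if
\begin{equation}\label{eq:T2}
\E_\pi[h(R-1)\one_{B^c}]=O\Big(\frac1{nm^2}\Big).
\end{equation}
\end{enumerate}
All of this remains true if $\widehat L$ is replaced outside $B$ by any other nonnegative estimator.
\end{thm}

Conditions \eqref{eq:T1} and \eqref{eq:T2} concern only parameters at least a fixed distance from the mode, a region whose posterior probability decays faster than any power of $n$. The corollary gives four ways of meeting them.

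\begin{corollary}\label{cor:cases}
Let Assumptions~\ref{ass:third} and~\ref{ass:chen} hold. In each of the following cases \eqref{eq:tv} holds, and so does \eqref{eq:h} for every $h$ with $\limsup_n\E_\pi[h^2]<\infty$.
\begin{enumerate}
\item The estimator is unchanged, and {\rm(A5)} also holds with its left side multiplied by $e^{2g(\theta)}$.
\item The estimator is unchanged, and $|R-1|\le M_1t^2/m^2$ outside $B$ for a constant $M_1$.
\item The full-data likelihood is used in place of $\widehat L$ outside $B$.
\item The estimator is set to zero outside $B$, so that proposals there are rejected, and $m=O(n^\alpha)$ for some $\alpha$.
\end{enumerate}
In cases {\rm(iii)} and {\rm(iv)} one may also use $H(\theta_n^\star,n^{-1/3})$ in place of $B$, so $\delta_0$ need not be known.
\end{corollary}

Lemma~\ref{lem:moments}, the theorem and the corollary are proved in Section~\ref{sec:proofs}.

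Case (i) is a condition on the model and does not involve $m$. Case (ii) is the uniform bound that QKVT use, on all of $\Theta$, when they integrate over $\theta$. It covers every situation in which that step is valid. Cases (iii) and (iv) ask nothing of the model beyond the original assumptions.

\section{Application to Logistic Regression}\label{sec:logistic}

We now show that the tail conditions cannot be dropped. Occasionally every sampled unit has the largest value of $d_i$. The variance correction then vanishes, and the likelihood is overestimated by the factor $e^g$. Far from the mode, this can outweigh both the rarity of the subsample and the decay of the posterior.

Consider the model $\Pr(y_i=1\mid x_i,\theta)=1/(1+\exp(-x_i^T\theta))$.

\begin{prop}\label{prop:counter}
Let $p=1$ and let the pairs $(x_i,y_i)$ run periodically through $(2,1)$, $(2,0)$, $(0,1)$, $(0,0)$. Let $\Theta$ be $\mathbb R$ or $[-6,6]$, with the $\mathcal N(0,10)$ prior restricted to $\Theta$. Then Assumptions~\ref{ass:third} and~\ref{ass:chen} hold. However, for $n$ divisible by $4$:
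\begin{enumerate}
\item If $\Theta=\mathbb R$, then $Z=\infty$ for every $m$.
\item If $\Theta=[-6,6]$ and $m\le n$, then $\pi([-1,1])\to1$ and $\overline\pi([-1,1])\to0$. Hence the left side of \eqref{eq:tv} tends to $2$, and that of \eqref{eq:h} tends to $1$ for $h=\one_{[-1,1]}$.
\end{enumerate}
\end{prop}

With two or more parameters, no special design is needed.

\begin{prop}\label{prop:general}
Let $\Theta=\mathbb R^p$, let the prior be Gaussian with precision matrix $P$, and let $J:=-\sum_i\nabla^2\ell_i(\theta_n^\star)$. If $(p-1)J-P$ is positive definite, then $Z=\infty$ for every $m$.
\end{prop}

Both propositions are proved in Section~\ref{sec:check}. They do not contradict the accurate numerical results of QKVT. A run that never leaves $B$ coincides, given the same random numbers, with a run of the sampler in Corollary~\ref{cor:cases}(iv), whose target does satisfy \eqref{eq:tv} and \eqref{eq:h}.

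\section{Conclusions and Future Research}

Exponential tilting reduces the bias calculation in Subsampling MCMC to the mean of a sample variance. The rate $O(n^{-1}m^{-2})$ follows on a fixed neighbourhood of the mode under the original assumptions. It holds globally exactly when the estimator is also controlled in the tails, which can be enforced by rejecting distant proposals.

We have not treated control variates expanded around an estimate from a subset of the data (Corollary~1 of QKVT), or those expanded in data space. Lemma~\ref{lem:bias} holds for arbitrary control variates, and so offers a starting point for both.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textsc{Supplement}\end{center}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $\theta$ and put
\[
X_j:=\frac nm(d_{u_j}-\mu),\qquad S:=\sum_{j=1}^mX_j,\qquad V:=\frac12\sum_{j=1}^m\Big(X_j-\frac Sm\Big)^2,
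\]
so that $R=\E[e^{S-V}]$. We always have $S-V\le g$. Equality holds when every $u_j$ maximizes $d_i$, which has probability at least $n^{-m}$. This proves (i).

The $X_j$ are iid with mean zero and lie in an interval of length $b:=t/m$, so $0\le V\le mb^2/2$. Let $K(s):=\log\E[e^{sX_1}]$. Then $K''(s)$ and $K'''(s)$ are the second and third central moments of $X_1$ when its law is reweighted by $e^{sX_1-K(s)}$. Hence $0\le K''\le b^2$ and $|K'''|\le b^3$. Since $K(0)=K'(0)=0$, we also have $K(1)=K''(\xi)/2$ for some $\xi\in(0,1)$.

Define $\widetilde\E[Y]:=\E[Ye^{S-mK(1)}]$, so that $R=e^{mK(1)}\widetilde\E[e^{-V}]$. The weight is a product over $j$. Under $\widetilde\E$ the $X_j$ are therefore still iid, now with variance $K''(1)$, and so $\widetilde\E[V]=(m-1)K''(1)/2$. This gives the identity
\[
\log R=\frac m2\big\{K''(\xi)-K''(1)\big\}+\frac12K''(1)+\big\{\log\widetilde\E[e^{-V}]+\widetilde\E[V]\big\}.
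\]
The last term is nonnegative by Jensen's inequality. As $\log y\le y-1$, it is at most $\widetilde\E[e^{-V}-1+V]\le\widetilde\E[V^2]/2$. Bounding the three terms in turn,
\[
|\log R|\le\frac{mb^3}2+\frac{b^2}2+\frac{m^2b^4}8=\frac1{m^2}\Big(\frac{t^3}2+\frac{t^2}2+\frac{t^4}8\Big).
\]
Part (ii) follows from $2t^3\le t^2+t^4$. Part (iii) follows from (i), (ii) and $|R-1|\le\max(1,R)\,|\log R|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Take $n$ large and write $r:=\|\theta-\theta_n^\star\|$. Uniformly in $\theta$, Taylor's theorem and Assumption~\ref{ass:third} give $t=O(nr^3)$, while (A3) gives $nr^2=O(\|z\|^2)$. So, for a constant $M$,
\[
t\le Mn^{-1/2}\|z\|^3\qquad\text{and}\qquad t\le Mr\|z\|^2 .
\]
The first inequality is (i).

Choose $\epsilon$ with $A(\epsilon)\le I/2$ and let $\delta_0:=\min\{\delta_\epsilon,1/(16M)\}$. The symmetric matrix $-\Sigma_n^{1/2}\Delta_n(\theta)\Sigma_n^{1/2}$ is similar to $\Delta_n(\theta)\Delta_n(\theta_n^\star)^{-1}$, so by (A4) its eigenvalues lie in $[1/2,3/2]$ for $\theta\in B$. By (A1), Taylor's theorem and the choice of $\delta_0$, we have on $B$
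\begin{equation}\label{eq:gauss}
e^{-3\|z\|^2/4}\le\frac{\pi(\theta)}{\pi(\theta_n^\star)}\le e^{-\|z\|^2/4}\qquad\text{and}\qquad 2g\le2t\le\frac{\|z\|^2}8 .
\end{equation}
Together with (A5), this gives on all of $\Theta$
\begin{equation}\label{eq:envelope}
\exp(2g\one_B)\,\pi(\theta)\le\pi(\theta_n^\star)\,\phi(\|z\|),\qquad\phi(s):=e^{-s^2/8}+e^{-cs^{2\kappa}}.
\end{equation}

Let $v_j$ be the volume of $\{\theta\in\Theta:\|z\|\le j\}$. For $j=1$ this set lies in $B$, so the lower bound in \eqref{eq:gauss} and $\int\pi=1$ give $\pi(\theta_n^\star)v_1\le e$. Contracting the convex set $\Theta$ towards $\theta_n^\star$ by the factor $1/j$ shows that $v_j\le j^pv_1$. Summing over the shells $j-1\le\|z\|<j$, we bound the expectation in (ii) by
\[
e\sum_{j\ge1}j^p(1+j)^k\phi(j-1),
\]
which is finite and independent of $n$. Finally, outside $B$ the quantity $\|z\|^2$ exceeds a constant multiple of $n$, so (iii) follows from (ii) and Markov's inequality.
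\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\eta:=1/(nm^2)$. By Lemmas~\ref{lem:bias}(iii) and~\ref{lem:moments}(i),
\begin{equation}\label{eq:pointwise}
(R-1)^2\le(M^2+M^4)^2\,\eta^2\,(1+\|z\|)^{24}e^{2g}.
\end{equation}
Integrating over $B$ and applying Lemma~\ref{lem:moments}(ii) proves \eqref{eq:local}. In particular, $\E_\pi[|R-1|\one_B]=O(\eta)$.

For part (i), note that whenever $\overline\pi$ exists, \eqref{eq:R} gives
\begin{equation}\label{eq:diff}
\overline\pi-\pi=(R-1)\pi-(Z-1)\overline\pi .
\end{equation}
If \eqref{eq:T1} holds, then $|Z-1|\le\E_\pi|R-1|=O(\eta)$. So $\overline\pi$ exists, and \eqref{eq:diff} gives \eqref{eq:tv}. Conversely, let \eqref{eq:tv} hold. Integrating \eqref{eq:diff} over $B$ gives $(Z-1)\overline\pi(B)=O(\eta)$. Since $\overline\pi(B)=\pi(B)+O(\eta)\to1$, we get $Z-1=O(\eta)$, and then \eqref{eq:diff} gives \eqref{eq:T1}.

For part (ii), we use $Z=1+O(\eta)$, \eqref{eq:local} and the Cauchy--Schwarz inequality to write
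\begin{align*}
Z\big(\E_{\overline\pi}[h]-\E_\pi[h]\big)&=\E_\pi[h(R-1)]-(Z-1)\E_\pi[h]\\
&=\E_\pi[h(R-1)\one_{B^c}]+O(\eta),
\end{align*}
where either side exists if the other does. Hence \eqref{eq:h} and \eqref{eq:T2} are equivalent.

The form of $\widehat L$ was used only on $B$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
By the Cauchy--Schwarz inequality, both \eqref{eq:T1} and \eqref{eq:T2} follow from
\[
\E_\pi[(R-1)^2\one_{B^c}]=O(\eta^2).
\]
In case (i), \eqref{eq:envelope} holds with $e^{2g}$ in place of $\exp(2g\one_B)$. So does Lemma~\ref{lem:moments}(ii), by the same sum over shells, and we integrate \eqref{eq:pointwise}. In case (ii), $(R-1)^2\le M_1^2M^4\eta^2\|z\|^{12}$ outside $B$, and Lemma~\ref{lem:moments}(ii) applies. In case (iii) the expectation is zero. In case (iv) it equals $\pi(B^c)$, and Lemma~\ref{lem:moments}(iii) applies.

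For large $n$ the set $H(\theta_n^\star,n^{-1/3})$ lies in $B$, so \eqref{eq:local} holds for it. Outside this set $\|z\|^2$ exceeds a constant multiple of $n^{1/3}$, so Lemma~\ref{lem:moments}(iii) also holds for it. Cases (iii) and (iv) use no other property of $B$.
\end{proof}

\section{Checking the Logistic Regression Examples}\label{sec:check}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We first verify the assumptions. If $x_i=0$ then $\ell_i=-\log2$, and if $x_i=2$ then $\ell_i=(2y_i-1)\theta-\log(2\cosh\theta)$. The third derivatives are bounded, so Assumption~\ref{ass:third} holds. Up to a constant,
\[
\log\pi(\theta)=s_n\theta-k_n\log\cosh\theta-\theta^2/20,\qquad s_n\in\{0,1\},\quad k_n\ge n/2 .
\]
The mode solves $k_n\tanh\theta+\theta/10=s_n$ and so tends to zero. Also
\[
w(\theta):=-\Delta_n(\theta)=\frac{k_n}{\cosh^2\theta}+\frac1{10}.
\]
This gives (A1)--(A3). Put $w^\star:=w(\theta_n^\star)$ and $r:=|\theta-\theta_n^\star|$. Since $|w'|\le2w$, we have $e^{-2r}\le w(\theta)/w^\star\le e^{2r}$, which gives (A4). For $r>\delta$,
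\[
\log\frac{\pi(\theta_n^\star)}{\pi(\theta)}\ge w^\star\int_0^r(r-s)e^{-2s}\,ds\ge\frac{w^\star r}2\int_0^{\delta/2}e^{-2s}\,ds .
\]
As $w^\star r>\sqrt{w^\star}\,r=|z|$ for large $n$, (A5) holds with $\kappa=1/2$.

Now let $4$ divide $n$. Then $\theta_n^\star=0$ and $q_{(n)}=-n\log2-n\theta^2/4$. Half of the $d_i$ vanish, and the others equal $\theta^2/2-\log\cosh\theta\ge0$. The largest possible value of $\widehat L$ is therefore
\[
\exp\Big(q_{(n)}+n\max_id_i\Big)=2^{-n}e^{nf(\theta)},\qquad f(\theta):=\frac{\theta^2}4-\log\cosh\theta .
\]
It is attained when all sampled units have $x_i=2$, which has probability $2^{-m}$. Hence
\[
2^{-m}e^{nf(\theta)}\le2^nL_{(m,n)}(\theta)\le e^{nf(\theta)},\qquad\frac{\theta^2}4-|\theta|\le f(\theta)\le\frac{\theta^2}4 .
\]
Part (i) follows because $nf(\theta)-\theta^2/20\to\infty$ as $|\theta|\to\infty$. For part (ii), $f\le1/4$ on $[-1,1]$ and $f\ge5/4$ on $[5,6]$. So, with $C$ depending only on the prior,
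\[
\overline\pi([-1,1])\le\frac{\overline\pi([-1,1])}{\overline\pi([5,6])}\le C\,2^me^{-n}\le C(2/e)^n\to0 .
\]
On the other hand, $\pi([-1,1])\to1$ by Lemma~\ref{lem:moments}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The hypothesis implies that $J$ is positive definite. Each $J_i:=-\nabla^2\ell_i(\theta_n^\star)$ is a positive multiple of $x_ix_i^T$. The $n$ matrices $J^{-1/2}J_iJ^{-1/2}$ thus have rank at most one, and their traces sum to $p$. One of them has an eigenvalue of at least $p/n$. For that $i$ and some $v\ne0$,
\[
Q(v):=v^T(nJ_i-J-P)v\ge v^T\big((p-1)J-P\big)v>0 .
\]
Lemma~\ref{lem:bias}(i) gives $L_{(m,n)}\ge n^{-m}\exp(q_{(n)}+n\ell_i-nq_i)$, and $|\ell_i|$ grows at most linearly in $\theta$. Hence, with $C$ independent of $\theta$,
\[
\log\big(L_{(m,n)}(\theta)\,p_\Theta(\theta)\big)\ge\tfrac12Q(\theta)-C(1+\|\theta\|).
\]
The right side tends to infinity as $\|\theta\|\to\infty$ in a sufficiently narrow open cone around $v$, so $Z=\infty$.
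\end{proof}

\end{document}
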